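# Near-Optimal Grouping of Histograms with a Fixed Number of Bins in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard clustering version of the Information Bottleneck asks for a partition of $n$ equally weighted histograms into $k$ classes that loses the least information about the bin variable. Lange and Buhmann approximated this loss up to a constant factor and a data-dependent additive term. The best purely multiplicative guarantee we know for unrestricted data is $O(\log n)$. We show that, for every fixed number $b$ of bins, a deterministic algorithm attains the factor $1+(\ln n)^{-1/(b+4)^2}$ with $n^{1+o(1)}$ operations on real numbers. The number of classes is part of the input and is never exceeded, and bin probabilities may be zero or arbitrarily small. The hidden constants depend on $b$ and are too large for practical use.

## 1 Introduction

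Many objects, such as image sites or documents, are described by how often they occur together with the values of a second variable $Y$. Object $i\in[n]=\{1,\dots,n\}$ is then represented by a normalized histogram $\mathbf p_i$ over $b$ bins. The *Information Bottleneck (IB)* [17] groups the objects so that the class label stays informative about $Y$. For hard assignments $C:[n]\to[k]$, a uniform prior on the objects and trade-off parameter $\beta\to\infty$, it becomes the *Histogram Clustering Model (HCM)* [15], with cost

$$h^{\rm hcm}(C)=\frac1n\sum_{i\in[n]}d_{\rm KL}(\mathbf p_i\,\|\,\mathbf q_{C(i)})=I(X,Y)-I(C,Y).\tag{1}$$

Here $d_{\rm KL}$ is the Kullback-Leibler (KL) divergence, $\mathbf q_\nu$ is the mean histogram of class $\nu$, and $X$ is a random object. We write $C^*$ for a minimizer of (1). Lange and Buhmann [13, thm. 3] related this cost to pairwise clustering with the Jensen-Shannon divergence. For a solution $C$ within a factor $\epsilon\ge1$ of the pairwise optimum, their bound reads

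$$h^{\rm hcm}(C)\le 2\epsilon\,h^{\rm hcm}(C^*)+\bar\gamma ,\tag{2}$$

where $\bar\gamma$ depends on the largest ratio between a bin of a histogram and the same bin of its class mean.

Chaudhuri and McGregor [4] later obtained the factor $O(\log n)$ without an additive term, by comparing KL with the squared Hellinger distance. The approximation schemes of [1,14] need bin probabilities bounded away from zero, and they take time exponential in $k$. The factor $O(\log^2\min\{k,b\})$ of [6] concerns the conditional entropy $H(Y|C)$ and does not carry over to (1). Exact polynomial algorithms exist for $b=2$ [12], and when both $b$ and $k$ are fixed (cf. [3]). If both belong to the input, the problem is APX-hard [5]. Euclidean $k$-means, in contrast, has approximation schemes for arbitrary $k$ in every fixed dimension [7,8,9,11]. For (1) with fixed $b\ge3$ and at most $k$ classes, $k$ arbitrary, we know of no earlier polynomial algorithm with even a constant factor.

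In this work we remove the additive term of (2) and reduce the factor to $1+o(1)$, for fixed $b$ and every $k$, in almost linear time (thm. 7). Unlike (2), our result needs $b$ to be fixed. By [5], no such result holds for unrestricted $b$ and $k$ unless $\mathcal P=\mathcal{NP}$.

The closest earlier work is the scheme of Cohen-Addad, Feldmann and Saulpic [7] for doubling metrics. We adopt its plan: run a dynamic program on a shifted hierarchy of cells [2], let a known solution guide the objects near cell boundaries, and pay for repairs by closing some optimal centers (see also [9]). That plan relies on the triangle inequality. For KL, moving an object between nearby centers can multiply its cost by about $\log n$, and compensating with finer portals leads to quasi-polynomial time. We keep the description of a cell at $o(\log n)$ bits by three means.

- Centers are rounded so that small bins retain their order of magnitude (sec. 2).
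- Centers of the two solutions are matched greedily by increasing radius, as in weighted $k$-center algorithms [16]. A matched center can then be exchanged by a change that stays within a small ball (sec. 3).
- A counting argument shows that each exchange is rarely needed, provided every cell may describe a few exceptional centers precisely (sec. 3).

The algorithm and the main theorem follow in sec. 4.

## 2 The KL Divergence in Root Coordinates

Throughout, $b$ is fixed, $L=\ln n$, and $n$ exceeds a constant depending on $b$. The symbols $O$ and $\Omega$ hide constants depending only on $b$. The symbol $\tilde O$ also hides a factor $(\ln L)^{O(1)}$. We use the parameters

$$\varepsilon=L^{-1/(b+3)^2},\qquad K=(\ln L)^3,\qquad \delta\approx\varepsilon^{b+5},\qquad \Lambda\approx L^5,\tag{3}$$

where $\delta$ and $\Lambda$ are rounded up to powers of two. We write $|\cdot|$ for the maximum norm, $B(z,\rho)$ for its closed balls, and $z\vee t$ for the vector with entries $\max\{z_y,t\}$. A set is *$r$-separated* if its mutual distances exceed $r$. For $\alpha\ge1$, a ball of radius $\alpha r$ contains $O(\alpha^b)$ points of such a set.

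Let $x_i=\sqrt{\mathbf p_i}$, taken entrywise. For non-negative vectors put

$$\Delta(x,z)=\sum_{y\in[b]}\phi(x_y,z_y),\qquad \phi(x,z)=2x^2\ln\frac xz-x^2+z^2,\tag{4}$$

with $\phi(0,z)=z^2$. Then $\Delta(\sqrt{\mathbf p},\sqrt{\mathbf q})=d_{\rm KL}(\mathbf p\|\mathbf q)$. If the histograms in a set $S$ have mean $\mathbf q$, expansion gives

$$\sum_{i\in S}\Delta(x_i,z)=\sum_{i\in S}\Delta(x_i,\sqrt{\mathbf q})+|S|\,\Delta(\sqrt{\mathbf q},z).\tag{5}$$

We call $n\,h^{\rm hcm}(C)$ the *cost* of $C$ and denote its minimum by OPT. By (5), assigning the objects to at most $k$ positive vectors, normalized or not, yields a clustering whose cost is at most the sum of the divergences. Splitting a class never raises the cost, so all $k\le n$ classes may be taken non-empty.

**Comparison with Distances:** From $\ln(x/z)\ge1-z/x$ we get $\phi(x,z)\ge(x-z)^2$. Moreover, $\partial_x\phi=4x\ln(x/z)$ and $|x\ln(x/z)|\le|x-z|(1+\max\{0,\ln(x/z)\})$. Integrating from $z$ to $x$ gives the upper bound in

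$$|x-z|^2\le\Delta(x,z)\le2b\,\Theta\,|x-z|^2,\qquad|\partial_{x_y}\Delta(x,z)|\le4\,\Theta\,|x-z|,\tag{6}$$

where $\Theta=1+\ln(1+|x-z|/\min_yz_y)$. Note that $\Theta=O(L)$ if $z\in[1,\infty)^b$ and $|x-z|\le n$. Raising an entry of $z$ does not increase the logarithmic term in (4), so

$$\Delta(x,z\vee t)\le\Delta(x,z)+bt^2.\tag{7}$$

**Moving a Center:** For $r>0$ let $w_r(z)=\ln(1+r/z)$. Since $\phi(x,z)=\sup_\theta\{\theta x^2-z^2(e^\theta-1)\}$, we have

$$\theta(x^2-z^2)\le\phi(x,z)+z^2(e^\theta-1-\theta)$$

for all $\theta$. Take $\theta=\pm w_r(z)$ and use $e^\theta-1-\theta\le(e^{|\theta|}-1)^2$. This gives $|x^2-z^2|\,w_r(z)\le\phi(x,z)+r^2$. As $z\,\partial_z\phi=2(z^2-x^2)$, it follows that

$$\big|\partial_{z_y}\ln(\Delta(x,z)+r^2)\big|\le\frac{2}{z_y\,w_r(z_y)}.\tag{8}$$

For an interval $I$ let $\ell_r(I)=\int_I dz/(z\,w_r(z))$. We have $z\,w_r(z)\ge r/2$ for $z\ge r$, and $w_r(z)\ge\frac12(1+\ln(r/z))$ for $z\le r$. Hence, if $0<t\le r$ and $I\subset[t,\infty)$ has length at most $\alpha r$,

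$$\ell_r(I)\le2\alpha+2\ln(1+\ln(r/t)).\tag{9}$$

Now suppose $|z-z'|\le r$. Apply (8) and (9) to each coordinate separately, between $z_y\vee t$ and $z'_y\vee t$, and then use (7). This proves our substitute for the triangle inequality.

**Lemma 1.** *If $|z-z'|\le r$ and $0<t\le r$, then*

$$\Delta(x,z'\vee t)\le e^4(1+\ln(r/t))^4\,(\Delta(x,z)+2br^2).$$

**Boxes:** Call a dyadic interval $J=[m2^j,(m+1)2^j)\subset[0,\infty)$ *$r$-small* if $|J|\le\varepsilon\,w_r(e^\zeta)$ for all $\zeta\in J$. The maximal $r$-small intervals partition $[0,\infty)$, and this partition becomes coarser as $r$ grows. An *$r$-box* is a product of $b$ sets $e^J$ with $J$ maximal $r$-small.

For such a $J$ we have $\ell_r(e^J)\le\varepsilon$. Its dyadic parent is not small, and $\zeta\mapsto w_r(e^\zeta)$ is 1-Lipschitz. So $w_r(e^\zeta)\le2|J|/\varepsilon+2|J|$ on $J$, which gives $\ell_r(e^J)\ge\varepsilon/4$. For a box $\tau$ write $\Delta(x,\tau)=\sup_{z\in\tau}\Delta(x,z)$. This is the largest value at a corner of $\tau$. From (8), and from (9) with $t=1$, we obtain:

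**Lemma 2.** *Let $1\le r\le2n$. The $r$-boxes partition $[1,\infty)^b$, and each lies in a $2r$-box. A cube of side $\alpha r$, $\alpha\ge1$, meets $O(((\alpha+\ln L)/\varepsilon)^b)$ of them. If $z$ lies in the $r$-box $\tau$, then for all $x$*

$$\Delta(x,\tau)\le\Delta(x,z)+O(\varepsilon)\,(\Delta(x,z)+r^2).$$

## 3 Histogram Clustering with Anchored Centers

Suppose a clustering of cost $W>0$ is given. We show that some solution of cost ${\rm OPT}+\tilde O(\varepsilon)W$ has a short description relative to it. As $\Delta$ is homogeneous of degree two, we rescale all points so that $W=n/\varepsilon$. The algorithm will use only the grids and the set $A$ defined next. Everything else in this section belongs to the analysis.

**Grids:** A *scale* is one of the numbers $1,2,4,\dots,2^{\lceil\log_2n\rceil}$. For a scale $\sigma$, the *cells* of side $\sigma$ are the half-open cubes of the grid $(\xi,\dots,\xi)+\sigma\mathbb Z^b$. The *shift* $\xi$ is an integer whose $\lceil\log_2n\rceil$ bits repeat a uniformly random block of $\log_2\Lambda$ bits. There are thus $\Lambda$ shifts, and any $\log_2\Lambda$ consecutive bits are uniform. For $\rho\ge\max\{1,\sigma/\Lambda\}$,

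$$\Pr[B(z,\rho)\text{ lies in no cell of side }\sigma]=O(\rho/\sigma).\tag{10}$$

To see this, assume $\rho<\sigma$ and round $\rho$ up to a power of two $\rho'$. A failure in one coordinate confines $\xi\bmod\sigma$ to at most three aligned intervals of length $\rho'$. Each has probability $\rho'/\sigma$.

**Two Solutions:** Let $A$ consist of the $k$ vectors $\sqrt{\mathbf q_\nu}\vee1$ of the given clustering, after rescaling. They count as different members even if they coincide. The member $a_i$ belonging to the class of $i$ is the *home* of $i$. Define $F$ and $f_i$ in the same way from $C^*$, with a slight perturbation in $[1,\infty)^b$ that makes the $k$ points of $F$ distinct. By (7),

$$\sum_i\Delta(x_i,a_i)=O(W),\qquad\sum_i\Delta(x_i,f_i)\le{\rm OPT}+O(\varepsilon W).\tag{11}$$

Order $A\times F$ by distance, breaking ties arbitrarily. For a member $c$ of either set, let ${\rm nn}(c)$ be its partner in the first couple containing it. We call $(a,f)$ a *pair* if ${\rm nn}(a)=f$ and ${\rm nn}(f)=a$. Each of $A$ and $F$ has the same number $N$ of unpaired members.

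For unpaired $f\in F$ put $f'={\rm nn}({\rm nn}(f))\ne f$. The first couple containing $f'$ precedes the first couple containing $f$. So the edges $ff'$ form a forest, and a two-coloring gives at least $N/2$ unpaired members $f$ of one color, whose images $f'$ all have the other color.

Among these, close the $s=\lfloor N/L^2\rfloor$ members with the smallest values of $\sum_{i:f_i=f}(\Delta(x_i,a_i)+\Delta(x_i,f))$, and move their objects to $f'$. The values of the closed members add up to $O(W/L^2)$. Since $|f-f'|\le2|f-a_i|$, (6) bounds the new cost of the moved objects by $O(W/L)$. From now on $F$ and $f_i$ refer to the result. Then $|F|=k-s$ and (11) still holds. The pairs and the map nn are left unchanged.

Let $r_i$ be the least scale with $r_i^2\ge2\Delta(x_i,a_i)+2\Delta(x_i,f_i)$. Then

$$|x_i-a_i|,\ |x_i-f_i|,\ |a_i-f_i|\le r_i,\qquad M:=\sum_ir_i^2=O(W).\tag{12}$$

In particular $\Lambda r_i\le n$. The *weight* of a set of objects is the sum of their $r_i^2$.

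**Definition 3.** *A* center *is a triple $(z,a,t)$ of a position $z\in[1,\infty)^b$, an anchor $a\in A$ and a scale $t\ge|z-a|$. It* covers *object $i$ if $t\le r_i$ and $\Delta(x_i,z)\le K^2r_i^2$.*

The anchor of a center covering $i$ lies within $(K+1)r_i$ of $x_i$, and within $(K+2)r_i$ of $a_i$. Lemma 1 and the choice of $K$ give

$$\min\{|z-a_i|,|z-f_i|\}\le r\le r_i,\quad r/\Lambda\le t\le r\quad\Longrightarrow\quad\Delta(x_i,z\vee t)\le K^2r_i^2.\tag{13}$$

**Standard Centers and Patches:** For $f\in F$ let $t(f)$ be the least scale that is at least $|f-{\rm nn}(f)|$. The *standard center* of $f$ is

$$\hat f=(f\vee\varepsilon t(f),\ {\rm nn}(f),\ t(f)).$$

If $f_i=f$, then $t(f)\le r_i$. By (7), $\hat f$ covers $i$ with divergence at most $\Delta(x_i,f_i)+b\varepsilon^2r_i^2$. If $(a,f)$ is a pair and $a_i=a$, then $|a-f|\le|a-f_i|\le r_i$, so $\hat f$ covers $i$ by (13). We call $i$ *settled* if $a_i$ or $f_i$ is paired. Every settled object is thus covered by the standard center of a pair.

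A *patch* at $(z,r)$, for a scale $r$, consists of at most $5^b$ centers. For each cell of side $r$ that contains a member of $A\cap B(z,2r)$, we choose one such member $a$ and take $(a\vee r,a,r)$. By (13), every object with $r_i=r$ and $|a_i-z|\le2r$ is covered by a center of the patch anchored in the same cell of side $r$ as $a_i$.

**Leaders:** For an object $j$ let $t_j=\max\{1,r_j/\Lambda\}$ and $m_j=(a_j\vee t_j,a_j,t_j)$. By (13), $m_j$ covers

- **(L1)** every $i$ with $r_i\ge r_j$ for which $a_i$ or $f_i$ lies in $B(a_j,r_j)$, and
- **(L2)** every $i$ with $r_i\ge t_j$ and $a_i=a_j$.

Scan the unsettled objects by non-decreasing $r_i$. If $m_j$ covers $i$ for an earlier leader $j$, set $\lambda(i)=j$ for one such $j$. Otherwise declare $i$ a *leader* and set $\lambda(i)=i$. In both cases $m_{\lambda(i)}$ covers $i$ and $r_{\lambda(i)}\le r_i$. By (L1), distinct leaders satisfy

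$$f_j\ne f_{j'},\qquad|a_j-a_{j'}|>\min\{r_j,r_{j'}\}.\tag{14}$$

So the leaders define a matching between unpaired members of $A$ and $F$. The unpaired members that remain unmatched are called *free*. If $A$ has $u$ free members, then $F$ has $u-s$.

Draw an arc from a leader $j$ to $\lambda(i)$ whenever $i$ is unsettled, $f_i=f_j$ and $r_i<r_j$. The last condition means $r_i\le r_j/2$, so scales at least halve along arcs. Using (12) and summing a geometric series, we get

$$|f_{\lambda(i)}-f_i|\le(K+3)r_i,\qquad|f_{j'}-f_j|\le(K+3)r_j\ \text{ if $j'$ is reachable from $j$.}\tag{15}$$

To *activate* $j$ means to replace $\hat f_{j'}$ by $m_{j'}$ for every leader $j'$ reachable from $j$, including $j$ itself. This does not change the number of centers.

We start from the $k-s$ standard centers. We will activate leaders, add patches, and delete standard centers of free members. Patches, the inserted $m_j$ and the standard centers of pairs are never removed, and we call them *permanent*. We maintain the following invariant: *each object $i$ is covered by $\hat f_i$, if that is still present, and otherwise by a permanent center.*

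Activation preserves the invariant. Indeed, suppose $f_i=f_{j'}$ and $\hat f_{j'}$ is replaced. If $r_i\ge r_{j'}$, then $m_{j'}$ covers $i$ by (L1). If $i$ is settled, the center of a pair covers it. In the remaining case $\lambda(i)$ is reachable, so $m_{\lambda(i)}$ is present.

**Releasing Centers:** Suppose $v:=u-s\ge L/\varepsilon^3$. Let $\omega(Z)$ be the weight of the objects with $f_i\in Z$, and put

$$g(z)=\min\{\rho\ge0:\ \omega(B(z,\rho))>\varepsilon M\}.$$

The function $g$ is 1-Lipschitz, and it vanishes at fewer than $1/\varepsilon$ members of $F$. Call $i$ *high* if $g(f_i)\le16Kr_i$.

For each scale $r$, take a maximal $r$-separated set of homes of high objects with $r_i=r$, and add a patch at $(a,r)$ for each of its points $a$. These patches cover all high objects. The balls $B(a,17Kr)$ have $\omega$-measure above $\varepsilon M$ and overlap $O(K^b)$ times. So there are $\tilde O(1/\varepsilon)$ patches per scale and $\tilde O(L/\varepsilon)$ in total.

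We can now delete $\hat f$ for a free $f$ with $g(f)>0$, provided we activate $\lambda(i)$ for each object with $f_i=f$ that is neither high nor settled. By (15), the members of $F$ whose standard centers are replaced lie within $4Kr_i<g(f)/4$ of $f$.

We choose the deleted members by a Vitali covering argument. Among the free members with $g>0$, repeatedly take an ungrouped $f^*$ with largest $g$. Form a group from all ungrouped ones in $B(f^*,g(f^*)/4)$. Deleting this group affects only members of $F$ in $B(f^*,g(f^*)/2)$, and this ball has measure at most $\varepsilon M$.

If such a ball contains $z$, then $\frac23g(z)\le g(f^*)\le2g(z)$. The points $f^*$ whose balls contain $z$ therefore lie in $B(z,g(z))$ and are $g(z)/6$-separated. Hence the balls overlap $O(1)$ times, and their measures sum to $O(M)$. We can thus pack the groups into $O(1/\varepsilon)$ batches whose balls have total measure at most $2\varepsilon M$ each. One batch contains $\Omega(\varepsilon(v-1/\varepsilon))$ free members, and we delete these. Since $\varepsilon v\ge L/\varepsilon^2$, the patches are negligible in comparison. We have shown:

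**Lemma 4.** *If $v=u-s\ge L/\varepsilon^3$, the number of centers can be lowered by $\Omega(\varepsilon v)$ while the invariant is preserved. The objects that lose their standard center have weight $O(\varepsilon W)$.*

Call $u$ *large* if $u\ge2L/\varepsilon^3$. We apply lemma 4 if $u$ is large and $v\ge u/2$. If $u$ is large and $v<u/2$, then $s>u/2$ already. In either case,

$$\text{for large $u$, at most } k-s/2-\Omega(\varepsilon u)\text{ centers are now in use.}\tag{16}$$

**Objects near Cell Boundaries:** We say that $(z,r)$ is *cut* if $B(z,4Kr)$ lies in no cell of side $r/\delta$. It is *badly cut* if this ball lies in no cell of side $\Lambda r$. By (10), these events have probabilities $\tilde O(\delta)$ and $\tilde O(1/\Lambda)$. An object $i$ is (badly) cut if $(a_i,r_i)$ is.

Two auxiliary notions are needed, and neither depends on the shift. First, let $X_{1/2}$ be the set of free members of $A$. For $r=1,2,4,\dots$ let $X_r$ be a maximal $r$-separated subset of $X_{r/2}$. Every free member lies within $2r$ of $X_r$. We call $(z,r)$ *transient* if $z\in X_r\setminus X_{\Lambda r}$. There are at most $u\log_2\Lambda$ transient couples. Second, let $\kappa(z,\rho)$ be the number of leaders whose home lies in $B(z,\rho)$.

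To each cut object $i$, with $a=a_i$ and $r=r_i$, we apply the first rule that fits.

1. If $a$ is paired, assign $i$ to the standard center of that pair.
2. If $i$ is badly cut, add a patch at $(a,r)$.
3. If $a$ is free, choose $z\in X_r$ within $2r$ of $a$. If $(z,r)$ is transient and $u$ is large, add a patch at $(z,r)$. Otherwise declare $i$ *remote*.
4. Now $a=a_j$ for a leader $j$. Put $\rho=\max\{r,r_j\}$.
   - (a) If $\rho>\Lambda r$, declare $i$ remote.
   - (b) If $\kappa(a,2\Lambda\rho)>\Lambda^{2b+1}$, declare $i$ *crowded*.
   - (c) If $\kappa(a,4K\rho)>\frac12\kappa(a,2\Lambda\rho)$, declare $i$ remote.
   - (d) Otherwise activate $j$ and assign $i$ to $m_j$, which covers it by (L2).

For each scale $r$ we also add patches at $(a,r)$, with $a$ ranging over a maximal $r$-separated set of homes of crowded objects with $r_i=r$. No patch is added twice. An object that is crowded, or that calls for a patch in rule 2 or 3, is assigned to a patch center covering it and anchored in its own cell of side $r_i$.

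After all these changes, each uncut object is assigned to $\hat f_i$ if that center is still present. The other uncut objects and the remote objects are assigned to arbitrary covering centers, which exist by the invariant.

**Choice of the Shift:** The main point is that rule 4(d) rarely affects a given $f\in F$. Suppose it replaces $\hat f$ on behalf of $i$, with $j$ and $\rho$ as in the rule. By (15), $|a_j-f|\le(K+4)r_j\le2K\rho$. As rules 4(b) and 4(c) did not apply,

$$1\le\kappa(f,2K\rho)\le\kappa(a_j,4K\rho)\le\tfrac12\kappa(a_j,2\Lambda\rho)\le\tfrac12\min\{\Lambda^{2b+1},\kappa(f,3\Lambda\rho)\}.\tag{17}$$

The resulting conditions on $\kappa(f,\cdot)$ involve only $f$ and $\rho$. If they hold for $\rho$, then $\kappa(f,2K\rho')\ge2\kappa(f,2K\rho)$ for all $\rho'\ge2\Lambda\rho$. Hence they hold for only $O(\log^2\Lambda)=\tilde O(1)$ scales $\rho$, and these scales do not depend on the shift. For each of them there are two possibilities.

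- If $r_i=\rho$, then $B(f,6K\rho)$ lies in no cell of side $\rho/\delta$.
- If $r_i<r_j=\rho$, then by (14) $j$ is one of $O(K^b)$ leaders of scale $\rho$ with home in $B(f,2K\rho)$. Moreover, $(a_j,r)$ is cut for one of the at most $\log_2\Lambda$ scales $r\in[\rho/\Lambda,\rho)$.

By (10) and a union bound, rule 4(d) replaces $\hat f$ with probability $\tilde O(\delta)$.

A transient couple $(z,r)$ occurs in rule 3 only if $B(z,(4K+2)r)$ lies in no cell of side $r/\delta$, which also has probability $\tilde O(\delta)$. We therefore have four bounds in expectation:

- **(E1)** the cut objects have weight $\tilde O(\delta W)$;
- **(E2)** the objects that lose their standard center through rule 4(d) have weight $\tilde O(\delta W)$;
- **(E3)** rule 2 adds $\tilde O(NL/\Lambda)$ patches;
- **(E4)** $\tilde O(\delta u)$ transient couples occur in rule 3.

By Markov's inequality, some shift satisfies all four up to a factor 5. Fix this shift.

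Let $z_i$ be the position of the center assigned to $i$. The objects that are cut or have lost their standard center have weight $\tilde O(\varepsilon W)$, by (E1), (E2) and lemma 4. Each of them pays at most $K^2r_i^2$. All others pay at most $\Delta(x_i,f_i)+b\varepsilon^2r_i^2$. With (11) and (12),

$$\sum_i\Delta(x_i,z_i)\le{\rm OPT}+\tilde O(\varepsilon)W.\tag{18}$$

**Number of Centers:** The home $a$ of a crowded object of scale $r$ has $\kappa(a,2\Lambda^2r)>\Lambda^{2b+1}$. Over an $r$-separated set of homes, each of the at most $N$ leaders is counted $O(\Lambda^{2b})$ times. So crowded objects need $O(N/\Lambda)$ patches per scale.

Together with (E3), rules 2 and 4(b) add at most $N/L^3$ centers. If $s=0$, this bound is below one and no center is added. If $s\ge1$, it is at most $s/2$. Rule 3 adds centers only when $u$ is large, and then $\tilde O(\delta u)$ of them. Since $\delta=O(\varepsilon^{b+5})$, (16) leaves room for these. Thus at most $k$ centers are used.

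**Load of a Cell:** Let $P_i$ be the cell of side $r_i$ containing the anchor of the center assigned to $i$. Let $Q_i$ be the smallest cell containing $P_i$ and $a_i$.

If $i$ is not remote, $Q_i$ has side at most $r_i/\delta$. For uncut objects this holds because the anchor lies in $B(a_i,4Kr_i)$, and for the others it holds by construction. Remote objects are not badly cut, so for them $Q_i$ has side at most $\Lambda r_i$.

Fix a cell $Q$ of side $\sigma$. We count the distinct cells $P_i$ with $Q_i=Q$. Objects that are not remote contribute $O(\delta^{-b})$. For remote objects, fix one of the $\tilde O(1)$ scales $r=r_i\in[\sigma/\Lambda,\sigma]$. Their homes lie in $Q$, and the homes in any one ball of radius $2r$ contribute $O(K^b)$ cells. It remains to count such balls.

- *Rule 3, not transient.* The points $z$ belong to $X_{\Lambda r}$, so they are $\sigma$-separated. They lie within $2r$ of $Q$, so there are $O(1)$ of them.
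- *Rule 3, transient.* Here $u$ is not large. By (E4), the whole instance has only $\tilde O(\delta L/\varepsilon^3)$ such couples.
- *Rule 4(a).* Here $r_j>\sigma$. By (14), at most one such leader has its home in $Q$.
- *Rule 4(c).* Fix one of the $\tilde O(1)$ scales $\rho\in[r,\Lambda r]$, and take two homes $a,a'\in Q$ to which the rule applies. Both $B(a,4K\rho)$ and $B(a',4K\rho)$ lie in $B(a,2\Lambda\rho)\cap B(a',2\Lambda\rho)$. If these two small balls were disjoint, each would contain strictly more leader homes than the other. Hence $|a-a'|\le8K\rho$. If $\rho=r$, then $O(K^b)$ balls of radius $r$ cover all these homes. If $\rho>r$, they are homes of leaders of scale $\rho$, and by (14) there are $O(K^b)$ of them.

This completes the proof of the structural result.

**Lemma 5.** *For one of the $\Lambda$ shifts, the objects can be assigned to at most $k$ centers that cover them, such that (18) holds, every $Q_i$ has side at most $\Lambda r_i$, and every cell $Q$ satisfies*

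$$|\{P_i:Q_i=Q\}|=\tilde O(\delta^{-b}+\delta L\varepsilon^{-3}).$$

## 4 Approximation Results

We now search for a solution of this form. Running times count arithmetic operations and comparisons on reals, including floor, square root, logarithm and exponential.

**Boards:** Fix a shift. The cells that contain a member of $A$ form a forest under inclusion, with $O(kL)$ nodes, depth $O(L)$ and at most $2^b$ children per node. For such a cell $Q$ of side $\sigma$, a *candidate* is an $r$-box, for a scale $r\in[\sigma/\Lambda,\sigma]$, that contains a point within distance $\sigma$ of $Q$. By lemma 2 there are $L^{O(1)}$ candidates, and they can be listed directly from their definition.

A *board* of $Q$ is a set of at most $\varepsilon L$ candidates. Suppose every cell has been given a board. A box on the board of $Q$ is *primary* if it contains no box from the board of a child of $Q$. Primary boxes are counted separately for each cell. A box is *visible* at a cell $S$ of side $\sigma$ if it is on the board of a cell $Q\supseteq S$ of side at most $\Lambda^2\sigma$.

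Let $r_i^0$ be the least scale whose square is at least $\Delta(x_i,a_i)$, and let $S_i$ be the cell of side $r_i^0$ containing $a_i$. Unlike $r_i$, the scale $r_i^0\le r_i$ is known to the algorithm. Define the *rate* of a cell and the *charge* of an object by

$$\pi(S)=\min_{S'\supseteq S}\ \min_{\tau\text{ visible at }S'}\ \max_{j:\,S_j\subseteq S'}\Delta(x_j,\tau),\qquad\chi_i=\min\Big\{\pi(S_i),\ \min_{\tau\text{ visible at }S_i}\Delta(x_i,\tau)\Big\},\tag{19}$$

with $\min\emptyset=\infty$ and $\max\emptyset=0$.

Descending through the forest shows that every box on a board contains a primary box. Choose one point in each primary box, and assign $i$ to a chosen point in the box that determines $\chi_i$. By (5), boards with at most $k$ primary boxes thus yield a clustering of cost at most $\sum_i\chi_i$.

**Existence of Good Boards:** Take the shift and the centers of lemma 5. The *label* of a cell $P$ of side $r$ is the set of $r$-boxes containing the positions of the centers $(z,a,t)$ with $a\in P$ and $t\le r$. These positions lie within $r$ of $P$, so a label has $\tilde O(\varepsilon^{-b})$ boxes by lemma 2.

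On the board of $Q$ put its own label and the labels of all $P_i$ with $P_i\subseteq Q\subseteq Q_i$. All these boxes are candidates. At most $1+\log_2\Lambda$ different cells $Q_i$ are involved. By lemma 5 and (3), the number of boxes is

$$\tilde O\big(\varepsilon^{-b}(\delta^{-b}+\delta L\varepsilon^{-3})\big)=\tilde O(\varepsilon^9L+\varepsilon^2L)\le\varepsilon L.$$

A box in the label of some $P_i\subsetneq Q$ is also on the board of the child of $Q$ containing $P_i$, so it is not primary at $Q$. Next consider a box in the label of $Q$ that stems from a center with $t$ smaller than the side of $Q$. It contains the box of the same center in the label of a child, so it is not primary either. Each center therefore causes at most one primary box, and there are at most $k$ in all.

For object $i$, the $r_i$-box $\tau$ containing $z_i$ is on the board of $Q_i$. If $r_i^0\ge r_i/\Lambda$, then $\tau$ is visible at $S_i$. Otherwise it is visible at the cell $S'\supset S_i$ of side $r_i/\Lambda$. In that case every $j$ with $S_j\subseteq S'$ has $|x_j-x_i|\le3r_i/\Lambda$, and the derivative bound in (6) gives

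$$\Delta(x_j,z_i)\le\Delta(x_i,z_i)+O(KL/\Lambda)\,r_i^2.$$

In both cases lemma 2 yields $\chi_i\le\Delta(x_i,z_i)+O(\varepsilon)(\Delta(x_i,z_i)+r_i^2)$. By (12) and (18),

$$\sum_i\chi_i\le{\rm OPT}+\tilde O(\varepsilon)W.\tag{20}$$

**Dynamic Program:** The *state* of a cell $S$ consists of the $O(\log\Lambda)$ boards visible at $S$ and the rate $\pi(S)$. A finite rate is one of the inner maxima in (19), so it has $L^{O(1)}$ possible values. All these maxima can be precomputed in time $nL^{O(1)}$. Each cell has $\exp(\tilde O(\varepsilon L))$ states.

The state of $S$ determines the charges of the objects with $S_i=S$. Together with the boards of the children, it also determines the children's states and the primary boxes of $S$. The state of a root is determined by its board.

Add 1 to every charge, which changes the total by $n=\varepsilon W$. Round each non-zero subtree total up to a power of $1+L^{-2}$, and discard totals above $3W$. This leaves $O(L^3)$ values. For each cell, state and rounded total, store the least possible number of primary boxes in the subtree. We fill these tables bottom-up by trying all combinations of entries of the at most $2^b$ children. The tables of the roots are merged in the same way along a balanced binary tree.

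A charge undergoes $O(L)$ roundings, so the loss is a factor $1+O(1/L)$. We run the program for all $\Lambda$ shifts and trace back the smallest total that uses at most $k$ primary boxes. With (20), we obtain:

**Theorem 6.** *Let $b$ be fixed, $n$ sufficiently large, and $\varepsilon=(\ln n)^{-1/(b+3)^2}$. From any clustering $C$ into $k$ classes one can compute deterministically, in time $n\exp(\tilde O(\varepsilon\ln n))$, a clustering $C'$ into $k$ classes with*

$$h^{\rm hcm}(C')\le h^{\rm hcm}(C^*)+\tilde O(\varepsilon)\,h^{\rm hcm}(C).$$

**Iteration:** A crude start suffices. Let $R$ be the least radius for which $k$ balls cover the points $x_i$. By (6), ${\rm OPT}\ge R^2$. In fixed dimension, the deterministic algorithm of Feder and Greene [10] finds a cover by $k$ balls of radius $R'=O(R)$ in time $O(n\log n)$. If $R'=0$, the resulting clustering has cost zero. Otherwise replace each ball center $z$ by $z\vee R'$. Then $\Theta=O(1)$ in (6), so the clustering has cost $O(nR^2)=O(n)\,{\rm OPT}$.

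Apply theorem 6 repeatedly, $\lceil L\rceil$ times, and stop early if the cost becomes zero. With $\eta=\tilde O(\varepsilon)$, the final cost is at most

$$\frac{\rm OPT}{1-\eta}+\eta^{L}\,O(n)\,{\rm OPT}=(1+\tilde O(\varepsilon))\,{\rm OPT}.$$

For large $n$ we have $\tilde O(\varepsilon)\le L^{-1/(b+4)^2}$. Instances below a size depending only on $b$ are solved by exhaustive search. This gives the main result.

**Theorem 7.** *Fix the number $b$ of bins and let $\gamma=1/(b+4)^2$. There is a deterministic algorithm that, given any $n\ge2$ equally weighted histograms and any $k\le n$, returns $C:[n]\to[k]$ with*

$$h^{\rm hcm}(C)\le\big(1+(\ln n)^{-\gamma}\big)\,h^{\rm hcm}(C^*).$$

*It uses $n\exp(O((\ln n)^{1-\gamma}))=n^{1+o(1)}$ operations on reals, with constants depending only on $b$.*

For a prescribed $\epsilon>0$, use exhaustive search whenever $(\ln n)^{-\gamma}>\epsilon$. This gives the factor $1+\epsilon$ in time $T(b,\epsilon)+n^{1+o(1)}$ for some function $T$, which is an efficient polynomial time approximation scheme.

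**Non-uniform Priors:** Suppose object $i$ has prior probability $p(i)\ge n^{-c}$ for a constant $c$. Replace it by $\lceil n^{c+1}p(i)\rceil$ copies. Up to a common factor, this changes all weights by a factor of at most $1+1/n$. After running the algorithm, move all copies of each object to the class mean of least divergence, which does not raise the cost. So for fixed $b$ and $c$, the loss $I(X,Y)-I(C,Y)$ is approximated within $1+o(1)$ in polynomial time. We make no claim for priors with superpolynomially small entries.

## 5 Conclusions

For equally weighted histograms with a fixed number of bins, the hard clustering IB cost can be approximated within $1+o(1)$ in almost linear time, whatever the number of classes. Neither the additive term of [13] nor the logarithmic factor of [4] is needed in this setting, and no lower bound on the bin probabilities is assumed. The result is theoretical: the ratio approaches one very slowly, the dynamic program is impractical, and we report no experiments. It remains open whether a simple algorithm attains a comparable guarantee.
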